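# Even Less Depth Will Do: The Expressive Power of Sublog-Depth Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merrill and Sabharwal showed that a looped transformer with fixed weights can recognize any regular language by repeating a block of layers $\lceil\log n\rceil$ times. We show that $(1+o(1))\log n/\log\log n$ repetitions suffice in the same model, with causal attention, logarithmic precision, no padding and no positional encodings. The block size and model dimension are absolute constants. The same bound holds for all well-matched visibly pushdown languages and for Boolean formula evaluation. For regular languages, we prove a matching unconditional lower bound on transformers whose input-dependent heads attend to few positions, a class that contains our construction. With unrestricted heads, any further asymptotic improvement would give a new depth reduction for $\mathsf{NC}^1$.

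## 1 Introduction

Fixed-depth, log-precision transformers lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023). They recognize the regular languages with solvable monoids, and no other regular languages unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Liu et al., 2023; Petty et al., 2026). General state tracking therefore appears to need growing depth.

Liu et al. (2023) obtained depth $O(\log n)$ with weights that depend on $n$. Merrill and Sabharwal (2025a) obtained it with a *fully uniform* transformer, whose weights are the same for every length. Later work gave a low-precision construction of logarithmic width (Brösamle and Eckstein, 2026) and an unpadded construction for Boolean formula evaluation (Jerad et al., 2026). Both still use logarithmic depth. This leaves two questions:

1. **Minimal Depth:** Does a fully uniform transformer need logarithmic depth to track a finite state?
2. **Nested Structure:** If less depth is enough, is it also enough for formulas and other bracketed inputs?

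We show that depth $O(\log n/\log\log n)$ suffices for regular languages (Theorem 1) and for well-matched visibly pushdown languages (Theorem 2). Theorem 3 and Proposition 1 describe the senses in which this rate is optimal.

The rate is familiar from circuits, where one guesses and checks about $\log n$ intermediate results at once (Chandra et al., 1984), and from parallel prefix sums (Cole and Vishkin, 1989). We borrow that strategy. A transformer could host the guesses in padding tokens, which are a known way to simulate circuits (Merrill and Sabharwal, 2025b), or in a width that grows with $n$. Our contribution is to use neither. Only the input tokens are available, they see only their prefixes, and none of them knows $n$. The main tool is Lemma 1, which gives fixed-depth transformers exact arithmetic on positions despite rounding errors.

## 2 Preliminaries: Universal Transformers

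We use the model of Merrill and Sabharwal (2025a). Position $0$ holds a beginning-of-sequence symbol and positions $1,\dots,n$ hold the input $w$. There are no positional encodings. A **universal transformer** has an initial block of layers, a block repeated $d$ times, and a final block. Its parameters are rational and independent of $n$ and $d$. Logarithms are base 2.

**Transformer Sublayers.** Each sublayer reads $\mathbf z_i=\nu(\mathbf m\odot\mathbf h_i)$ and adds its output to the residual stream $\mathbf h_i$. Here $\mathbf m$ is a fixed mask and $\nu(\mathbf v)=\mathbf v/\|\mathbf v\|$. This is masked RMS pre-norm: we take the model dimension to be a square and absorb its root into the weights. A feedforward sublayer outputs $\mathbf U\,\mathrm{ReLU}(\mathbf W\mathbf z_i)$. An attention head has queries, keys and values linear in $\mathbf z$. At position $i$ it averages the values at those $j\le i$ that maximize the score.

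A transformer **tracks** $L$ if its linear readout at each position $i\ge1$ accepts exactly when $w_1\cdots w_i\in L$. Tracking implies recognition. An end marker, if present, can copy the preceding answer.

**Numerical Precision.** Our activations are bounded independently of $n$. Precision $p$ means that each addition, multiplication, normalization and attention average is rounded deterministically with error $O(2^{-p})$. Representable results, including $0$, are left unchanged. The $p$-precise operations of Merrill and Sabharwal have this property for fixed-point and floating-point numbers with $p$ fractional or significand bits.

## 3 Fixed Depth Transformers Can Do Arithmetic on Positions

We describe our algorithms in a small language in the spirit of RASP (Weiss et al., 2021).

**Definition 1 (Programs).** Fix a constant $C\geq 1$. Each position $i$ has a fixed number of registers holding integers in $[0,\max(i,C)]$. A read-only register holds $i$, another holds a code at most $C$ for the token, and the rest start at $0$. An instruction overwrites a register $z$ at all positions simultaneously.

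| Instruction | New value $z_i$ | Promise |
|---|---|---|
| table | $F(x_i,y_i,\dots)$ for a fixed $F:\{0,\dots,C\}^r\to\{0,\dots,C\}$, $r\ge0$ | arguments are at most $C$ |
| arithmetic | $x_i+y_i$, $x_i-y_i$, $x_iy_i$, or a rounding of $x_i/(y_i+1)$, clipped to $[0,i]$ | none |
| read | $y_{\min(x_i,i)}$ | none |
| find | the last $j\in[1,i]$ with $y_j=x_i$, or $0$ if there is none | $y_0=0$ |
| count | $x_1+\dots+x_i$ | all $x_j\in\{0,1\}$, and $x_0=0$ |
| sum | $\sum_{u_i<j\le i}x_j$ | $u_i\le i$; $y_j=y_i\le j$ for $u_i<j\le i$; and $4z_i^2\le y_i$ |

A *rounding* may be either the floor or the ceiling. In a sum, the register $y$ only supplies a common scale. A **program** consists of three instruction lists: a prologue, a loop body and an epilogue. Its output is a designated $0/1$ register.

**Lemma 1 (Compilation).** *For every program that keeps its promises, there is a causal universal transformer with one head per layer that, unrolled $d$ times at precision $O(d+\log n)$, returns the program's output after $d$ iterations. Moreover:*

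1. *Its block sizes and model dimension do not depend on $C$ or on the entries of the tables.*
2. *Its feedforward width is $O((C+1)^r)$, where $r$ is the largest arity of a table.*
3. *If the program uses neither count nor sum, each head either always selects a single position or has an output independent of $w$.*

The proof is in Appendix A. Integers are stored as layer-norm hashes (Merrill and Sabharwal, 2024). Two hashes have different denominators, which makes them hard to add or multiply. However, normalizing a pair $(u,v)$ with $u\ll v$ approximately divides $u$ by $v$. This puts two hashes over a common, tiny denominator. The approximate result is then corrected by attending to the position it names.

## 4 Sublog Depth Enables Recognizing Regular Languages

The log-depth constructions multiply two partial products per round. To multiply a growing number of them, we must overcome two obstacles:

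1. Causal attention requires the tokens that check a product to lie after its factors and before every token that uses it.
2. The number of factors cannot be chosen as a function of $n$, which the tokens do not know.

We address the first by letting the partial products lag one block behind, so that a full block is always available as workspace. We address the second by multiplying $\Theta(t)$ factors in round $t$. The length covered then grows factorially. Define
$$\lambda_c(n)=\min\{d\ge 0:\max(2^d,\ d!/c^d)\ge n\}.$$
Then $\lambda_c(n)\le\lceil\log n\rceil$. For fixed $c$, Stirling's formula gives
$$\lambda_c(n)=(1+o(1))\frac{\log n}{\log\log n}.$$

**Theorem 1 (Regular Language Recognition).** *Let $L$ be recognized by a monoid with $B\ge2$ elements, and let $c=2\lceil\log B\rceil+2$. There is a causal universal transformer that tracks $L$ on inputs of length $n$, without padding, when unrolled $\lambda_c(n)$ times at precision $O(\log n)$. Its block sizes and model dimension are absolute constants, and its feedforward width is $O(B^2)$. Each head either selects a single position or has an output independent of the input.*

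The proof is in Appendix B. For an NFA with states $Q$, we can take $B\le2^{|Q|^2}$, which gives this comparison:

| | Merrill and Sabharwal (2025a) | Theorem 1 |
|---|---|---|
| Repetitions | $\lceil\log n\rceil$ | $(1+o(1))\log n/\log\log n$ |
| Layers per repetition | $8$ | a larger absolute constant |
| Model dimension | $O(\lvert Q\rvert^2)$ | an absolute constant |
| Feedforward width | $O(2^{\lvert Q\rvert^4})$ | $O(4^{\lvert Q\rvert^2})$ |

**Fixed Depth and Bounded Length Inputs.** With $D$ layers, the earlier construction covers lengths $2^{\Theta(D)}$. Unrolling Theorem 1 a total of $\Theta(D)$ times gives more.

**Corollary 1.1 (Depth Scaling).** *For every regular $L$ and all sufficiently large $D$, some $D$-layer transformer of constant dimension tracks $L$ up to length $2^{\Omega(D\log D)}$.*

## 5 Sublog Depth Enables Recognizing Nested Languages

A **visibly pushdown automaton** divides its alphabet into calls, returns and internal letters (Alur and Madhusudan, 2004). It pushes one symbol on a call, pops one on a return, and otherwise ignores the stack. Such automata can be determinized. A **well-matched visibly pushdown language** consists of the accepted words whose calls and returns are balanced like brackets.

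This class contains the regular languages, the Dyck languages and the true fully parenthesized Boolean formulas. It lies in $\mathsf{NC}^1$ (Buss, 1987; Dymond, 1988).

**Theorem 2 (Nested Language Recognition).** *For every well-matched visibly pushdown language $L$, there are a constant $c$ and a causal universal transformer that tracks $L$, without padding, when unrolled $\lambda_c(n+1)$ times at precision $O(\log n)$. Its block sizes and model dimension are absolute constants. The same bounds hold for evaluating postfix expressions over a fixed finite algebra with operations of arity at most two.*

This improves the $O(\log n)$ repetitions that Jerad et al. (2026) use for Boolean formulas.

*Proof Sketch.* We use a many-way version of tree contraction (Miller and Reif, 1985; Gazit et al., 1988). The surviving nodes may all lie at the end of the input, so the workspace used for Theorem 1 is unavailable. Instead, position $x$ evaluates the short expression spelled by the digits of $x$. The early positions thus form a lookup table, as in the Four Russians method (Arlazarov et al., 1970). A node packs a small subexpression into an integer and attends to that position. Contraction shrinks *every prefix* at the same rate, so surviving nodes always lie to the right of the entries they need. Appendix C gives the full proof.

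## 6 Comparing Sublog Depth to Lower Bounds

Call a head **$f$-selective** if at most $f$ positions ever maximize its score. Call it **oblivious** if, for a given length, its output at each position is independent of the input.

**Theorem 3 (Depth Lower Bound).** *Suppose a transformer computes the parity of $n$ bits with at most $f$ heads per layer, each $f$-selective or oblivious. Then it has $\Omega(\log n/\log(f\log n))$ layers. This holds for any dimension, precision, positional encoding and attention mask, with polynomial padding and weights that depend on $n$.*

Hahn (2020) and Hao et al. (2022) ruled out constant depth for unique hard attention. The proof in Appendix D adapts the restriction method that Beame and Håstad (1989) used for PRAMs. Together, Theorems 1 and 3 show that **for polylogarithmic $f$, the depth needed to recognize all regular languages is $\Theta(\log n/\log\log n)$.**

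Unrestricted averaging makes parity easy. For the word problem of the group $A_5$, there is a different barrier.

**Proposition 1 (Unrestricted Heads).** *If fixed-dimension, log-precision transformers with $o(\log n/\log\log n)$ layers solve the word problem of $A_5$, then every language in $\mathsf{NC}^1$ has polynomial-size threshold circuits of depth $o(\log n/\log\log n)$.*

*Proof.* Each layer has polynomial-size, constant-depth threshold circuits (Merrill and Sabharwal, 2023; Strobl, 2023). Every $\mathsf{NC}^1$ language reduces to this word problem by a projection of polynomial length (Barrington, 1989). Compose the circuits with the projection. ∎

To our knowledge, no such depth reduction is known.

## 7 Conclusion

Logarithmic depth is not necessary for fully uniform state tracking. One fixed transformer per language can use the input positions as workspace and finish in $O(\log n/\log\log n)$ layers, even on nested inputs. It remains open whether unrestricted averaging can do better, and whether graph connectivity admits any saving in depth.

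## Limitations

The improvement is asymptotic. Our repeated block is much larger than eight layers, and the constant in the precision depends on the language. We make no claim about learning, so our results do not conflict with the logarithmic trend that Merrill and Sabharwal observed in trained models. Theorem 3 applies to the class containing the construction of Theorem 1. The construction of Theorem 2 uses averaging heads and lies outside that class.

## A Building Blocks

This appendix proves Lemma 1. Sections A.1–A.4 assume exact arithmetic, and A.5 treats rounding. At position $i$, write $H=i+1$. We will choose a small rational constant $\delta>0$. Constants hidden in A.1–A.4 may depend on $C$ but not on $\delta$.

### A.1 Storing Values

A register holding $x$ is a pair of cells holding the hash
$$\phi(x)=\nu(x,1)=(\sin\arctan x,\ \cos\arctan x).$$

Since $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$, a feedforward sublayer can read any nonzero group of cells $\mathbf v$ and add $A\nu(\mathbf v)$ to the stream, for any fixed rational matrix $A$. Call this a *move*. For example, two moves turn $\phi(x)$ into $\phi(x+1)$ (cf. Li et al., 2026).

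The mask of an attention sublayer will always cover a fixed number of unit vectors. Normalization then scales them by the same constant at every position. Queries, keys and values can therefore be any rational linear functions of these vectors, up to that constant. A *uniform* head has query $0$. Unused sublayers read a constant cell and have zero weights.

Let $\beta_i$ be $1$ at position $0$ and $0$ elsewhere. The embedding supplies a constant cell $1$, the unit vector $(\beta_i,1-\beta_i)$, the vector $\phi(0)=(0,1)$ for each zero register, and $(\text{code},1)$, which one move normalizes. A uniform head with values $(1-\beta_j,\beta_j)$ returns $(i,1)/H$, and a move gives $\phi(i)$.

We also need a tiny number. A uniform head with values $\delta\beta_j$ returns $\delta/H$. Two moves map $\sigma\in(0,1]$ to
$$1-(1+\sigma^2)^{-1/2}\in[\sigma^2/4,\ \sigma^2/2].$$
Applying this three times yields $\tau$ with
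$$4^{-7}(\delta/H)^8\le\tau\le\delta H^{-8}.$$
We store $\tau$ and $\phi(\tau)$ permanently.

### A.2 Approximate Arithmetic

**Lemma 2.** *Suppose position $i$ holds $\phi(x)$ and $\phi(y)$ for reals $-\frac12\le x,y\le O(H)$. Let $(P,Q)$ be one of $(x+y,1)$, $(x-y,1)$, $(xy,1)$ and $(x,y+1)$. A fixed number of moves write $\phi(\xi)$ for some $\xi$ with $|\xi-P/Q|=O(\delta^2H^{-8})$.*

*Proof.* Put $X=x+1$ and $Y=y+1$. Compute $\phi(X)=(a,b)$ and $\phi(Y)=(a',b')$. All four coordinates are positive and $\Omega(1/H)$.

For $u,v>0$, the first coordinate of $\nu(u,v)$ is $(u/v)(1+O(u^2/v^2))$. Starting from $\tau$, two such divisions compute each entry of
$$\Big(\frac\tau{aa'},\ \frac\tau{ba'},\ \frac\tau{ab'},\ \frac\tau{bb'}\Big)=\frac\tau{aa'}\,(1,X,Y,XY)$$
with relative error $O(\tau^2H^4)$.

Both $P$ and $Q$ are fixed integer combinations of $1,X,Y,XY$. One move therefore writes a positive multiple of $(P,Q)+O(\tau^2H^6)$, and another normalizes it. Since $Q\ge\frac12$ and $|P/Q|=O(H^2)$, the ratio of the coordinates is $P/Q+O(\tau^2H^8)$. ∎

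### A.3 Recovering Exact Integers

The *margin* of a head is the gap between its best score and the best score at any other position.

**Lemma 3.** *Consider a head at position $i$ with query $\phi(\xi)$ and keys $\phi(j)$.*

*(a) Suppose $|\xi-P/Q|=O(\delta^2H^{-8})$ for integers $P$ and $Q\ge1$ of magnitude $O(H^2)$. For small enough $\delta$, the head selects a rounding of $P/Q$, clipped to $[0,i]$, with margin $\Omega(H^{-8})$.*

*(b) Suppose $|\xi-z|\le\frac1{10}$ for an integer $z\in[0,i]$. The head selects $z$ with margin $\Omega(H^{-4})$.*

*Proof.* Write $\theta=\arctan$. The score of $j$ is $S_j=\cos(\theta(\xi)-\theta(j))$.

(a) Since $\phi$ is 1-Lipschitz and $\delta$ is small, it suffices to treat $\xi=P/Q$. Then
$$S_j=\frac{Pj+Q}{\sqrt{(P^2+Q^2)(1+j^2)}}.$$
If $P<0$, the scores decrease in $j$ and $S_0-S_1\ge1-1/\sqrt2$.

If $P\ge0$, the scores are positive, increasing for $j\le P/Q$ and decreasing for $j\ge P/Q$. It remains to separate adjacent scores. If $S_j=S_{j+1}$, then
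$$(1+j^2)(1+(j+1)^2)=(j^2+j+1)^2+1$$
would be the square of a rational, hence of an integer. This is impossible. So $S_j^2-S_{j+1}^2$ is a nonzero fraction with denominator $O(H^8)$, and $|S_j-S_{j+1}|=\Omega(H^{-8})$.

(b) The derivative of $\ln\theta'$ has absolute value at most $1$. Hence $|\theta(\xi)-\theta(z)|\le0.12\,\theta'(z)$, whereas $|\theta(j)-\theta(z)|\ge0.36\,\theta'(z)$ for integers $j\ne z$. The margin is at least $\cos(0.12\,\theta'(z))-\cos(0.24\,\theta'(z))=\Omega(H^{-4})$. ∎

### A.4 Executing Instructions

For each instruction we build a *core*. This is a fixed number of sublayers, each writing to fresh scratch cells. The last one writes $\gamma\phi(z_i)$ for a constant $\gamma>0$.

**Table.** The tuples $(\phi(a_1),\dots,\phi(a_r))$ with all $a_k\le C$ form a finite subset of a sphere. Each therefore has a rational affine form $u_a$ that is at least $2$ on that tuple and at most $-1$ on the others. One feedforward sublayer reads the arguments and the constant cell, and outputs a constant multiple of
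$$\sum_a\big(\mathrm{ReLU}(u_a)-\mathrm{ReLU}(u_a-1)\big)\,(F(a),1).$$
A move normalizes the result.

**Arithmetic.** Apply Lemma 2, then Lemma 3(a) with values $\phi(j)$.

**Read.** Apply Lemma 3(a) with query $\phi(x_i)$ and values $\phi(y_j)$.

**Find.** We break ties with a small positional term, as in Merrill and Sabharwal (2024). Use values $\phi(j)$ and scores
$$\phi(x_i)\cdot\big(\phi(y_j)-\beta_j\phi(0)\big)+\beta_j+\phi(\tau)_1\,\phi(j)_1,$$
where $\tau$ is taken at position $i$. The first two terms total $1$ if $j=0$ or $y_j=x_i$. Otherwise they total at most
$$1-\frac1{2(1+x_i^2)(1+y_j^2)}=1-\Omega(H^{-4}).$$
The last term lies in $[0,\tau]$ and grows by $\Omega(\tau H^{-3})$ from each $j$ to the next. For small $\delta$, the head selects the required position with margin $\Omega(\tau H^{-3})$.

**Count.** The number $2\phi(x_j)_1-\phi(x_j)_2$ equals $-1$ or $1/\sqrt2$, and normalizing it gives $2x_j-1$. A uniform head with values $(x_j,\beta_j)$, followed by a move, gives $\phi(z_i)$. Finish with Lemma 3(b) and values $\phi(j)$.

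**Sum.** Each position $j$ applies Lemma 2 to $x_j/(y_j+1)$. Let $v_j$ be the first coordinate of the resulting hash, and put $V_i=\sum_{j\le i}v_j$. Then $-O(\delta^2)\le V_i\le H$. A uniform head with values $(v_j,\beta_j)$ and a move give $\phi(V_i)$. A read head and a move fetch $\phi(V_{u_i})$.

Let $Y=y_i+1$. Two more applications of Lemma 2 give $\phi(\xi)$ with $\xi=Y(V_i-V_{u_i})+O(\delta^2)$. For $u_i<j\le i$, the promise gives $y_j+1=Y\le j+1$, so
$$Yv_j=x_j\,(1+x_j^2/Y^2)^{-1/2}+O\big(\delta^2(j+1)^{-7}\big).$$
Summing over these $j$ gives
$$|\xi-z_i|\le\frac{z_i^3}{2Y^2}+O(\delta^2)\le\frac1{32}+O(\delta^2)<\frac1{10}.$$
The promise also gives $z_i\le i$. Finish with Lemma 3(b) and values $\phi(j)$.

We now fix $\delta$ small enough for all these constructions.

### A.5 Clearing Stored Values and Controlling Rounding

We clear scratch cells by recomputation, following Merrill and Sabharwal (2025a). After a core, perform these steps:

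1. Add the normalization of the core's result to an empty buffer.
2. Rerun the core's sublayers in reverse order with their outputs negated.
3. Subtract from register $z$ its own normalization.
4. Add the buffer's normalization to $z$, and subtract it from the buffer.

In exact arithmetic, this overwrites $z$ and returns all temporary cells to zero.

Now let $\eta=2^{-p}$. Let $E$ bound the difference between the rounded and exact streams, over all cells and positions, just before an instruction.

In the exact run, every vector that is normalized has norm at least $1/\mathrm{poly}(n)$. Every non-uniform head has margin at least $1/\mathrm{poly}(n)$. A core has a fixed number of sublayers. So there is a polynomial $R(n)$ such that, if $E+\eta\le1/R(n)$, then throughout the core:

- each non-uniform head selects the same position as in the exact run;
- each normalizing factor is within a factor of two of its exact value.

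Uniform heads remain uniform, because their scores are exactly zero.

Errors inside the core may be amplified polynomially. We claim that they do not survive the instruction.

*The result.* The table core is $O(1)$-Lipschitz near its valid inputs. Every other core ends with a head whose value is a stored register, and that register has error $O(E)$. The amplified errors affect this head's output only through the scalar normalizing factor at the selected position. This factor is $\Theta(1)$, and step 1 removes it. The buffer therefore receives $\phi(z_i)+O(E+\eta)$.

*The scratch cells.* When step 2 reruns a sublayer, the cells it reads contain exactly the same numbers as on its first run. Its two updates cancel up to $O(\eta)$.

*The overwrite.* Steps 3 and 4 normalize vectors of norm close to $1$, so they are $O(1)$-Lipschitz.

Thus one instruction replaces $E$ by at most $\kappa(E+\eta)$ for a constant $\kappa\geq 1$. The setup in A.1 has error $\mathrm{poly}(n)\,\eta$. After $T=O(d+1)$ instructions, the error is at most $(2\kappa)^T\mathrm{poly}(n)\,\eta$. A suitable $p=O(d+\log n)$ keeps $E+\eta\le1/R(n)$ throughout.

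The readout tests the sign of $2\phi(z)_1-\phi(z)_2$ for the output register $z$. Claims 1–3 of Lemma 1 follow by inspecting the cores and the setup. ∎

## B Regular Language Recognition Proof

### B.1 Derived Operations

Write $x\dot-y=\max(x-y,0)$. Constants are tables of arity zero. At positions $i\ge1$, clipping preserves whether a nonnegative integer is zero. So $1\dot-(x\dot-y)$ computes the indicator $[x\le y]$, and Boolean operations follow.

We can also compute $f=\lfloor x/y\rfloor$ for $x\le i$ and $y\ge1$. Apply the division instruction to $x$ and $y\dot-1$. The result is $f$ or $f+1$, even if $y\dot-1$ was clipped. Subtracting $1$ with clipping gives $q\in\{f-1,f\}$, and $f=q+[y\le x-qy]$. Remainders follow.

To distinguish cases, we compute all branches and select with $0/1$ flags. Selection uses arithmetic for values at most $i$ and tables for values at most $C$. A position outside a branch zeroes any operand that could violate a promise and uses an empty range in sums. Keys for find and flags for count are passed through an arithmetic instruction, which makes them zero at position $0$.

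### B.2 Rounds and Powers

Both of our programs maintain a *scale* $W$, initially $1$. Round $t=1,2,\dots$ has two steps:

- A *small step* multiplies $W$ by $2$.
- If $k=\lfloor t/c\rfloor\ge2$, a *large step* then multiplies $W$ by $k$.

Every large step starts with $W\ge2^t$. Round $t$ multiplies $W$ by at least $\max(2,t/c)$, so after $d$ rounds
$$W\ge\max(2^d,\ d!/c^d).\tag{1}$$

Position $i$ stores $\min(t,i)$ and $\min(W,i)$, which clipped arithmetic maintains. A position $i<t$ may compute the wrong $k$, but its stored scale is already $i$ and stays there. In a large step, every position $i\ge W$ knows $t$, $k$ and $W$ exactly.

We also need powers of a constant base $B$. At the start of each round, update a register $e$ by
$$e_j\leftarrow 1+e_{\lfloor j/B\rfloor}.$$
Clipping keeps $e_0=0$. By induction, in round $t$ the value $e_j$ is the smaller of $t$ and the number of base-$B$ digits of $j$. If $0\le r<t$ and $B^r\le i$, a find for $r$ with keys $e$ returns $B^r-1$. Position $i$ can thus compute $B^r$ in a constant number of instructions. It can also compute the digit $x[r]=\lfloor x/B^r\rfloor\bmod B$ of any $x\le i$.

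### B.3 Proof of Theorem 1

Number the monoid elements $0,\dots,B-1$, with $0$ the identity. Code each letter by its image in the monoid, and code position $0$ by the identity. Take $C=\max(B,c)=O(B)$. Multiplication is a table of arity two.

**Invariant.** Let $a_W(i)=W(\lfloor i/W\rfloor\dot-1)$. At scale $W$, register $g_i$ holds the product of the letters at positions in $(a_W(i),i]$. The token codes satisfy this for $W=1$.

For $q\ge1$, the element $b_q=g_{qW}$ is the product over $((q-1)W,qW]$. For $q\le0$, let $b_q$ be the identity, which can be read from position $0$.

Suppose we pass from $W$ to $kW$, where $k\ge2$, and let $q=\lfloor i/W\rfloor$. If $q\le1$, nothing changes. Otherwise the required update is
$$g_i\leftarrow b_{q-\Delta}\cdots b_{q-1}\,g_i,\qquad \Delta=(q-1)-k(\lfloor q/k\rfloor\dot-1).\tag{2}$$
Here $\Delta=q-1$ if $q<k$, and $\Delta=(q\bmod k)+k-1$ otherwise. Hence $1\le\Delta\le2k-2$.

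A position $1\le i<W$ stores scale $i$, so it computes quotient $1$ and remainder $0$. It therefore leaves $g_i$ unchanged and is never a checker below.

**Small step.** For $k=2$, update (2) takes at most two reads and two multiplications.

**Large step.** Put $K=2k$. Our choice of $c$ gives
$$K<t\qquad\text{and}\qquad KB^K<2^{K(\lceil\log B\rceil+1)}\le2^t\le W.$$
For each $q\ge1$, the block $[qW,(q+1)W)$ will find the unique $X_q<B^K$ whose digits satisfy
$$X_q[0]=0,\qquad X_q[r]=b_{q-r+1}\cdot X_q[r-1]\quad(1\le r<K).\tag{3}$$
The product here is in the monoid, so $X_q[r]=b_{q-r+1}\cdots b_q$.

For $0\le x<B^K$ and $0\le r<K$, call position $qW+1+xK+r$ the *checker* of $(x,r)$. It lies inside the block, and it recovers $q$, $x$ and $r$ by division. The step has four parts.

1. Each checker tests condition $r$ of (3) for the candidate $x$. This needs at most two digits of $x$ and one read from a position at most $qW$. It raises a flag if the test fails.
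2. The checker of $(x,K-1)$, at position $j$, finds the last raised flag. It marks itself if the result is at most $j-K$. This happens exactly when all $K$ tests for $x$ pass, that is, when $x=X_q$.
3. Every position finds the last marked checker and copies its candidate. In particular, position $(q+1)W-1$ obtains $X_q$.
4. A position $i$ with $q=\lfloor i/W\rfloor\ge2$ reads $X_{q-1}$ from position $qW-1$. It extracts $X_{q-1}[\Delta]=b_{q-\Delta}\cdots b_{q-1}$ and performs (2).

Part 4 uses only a block that lies entirely before $i$, so an incomplete last block is harmless. Every integer that a participating position computes is at most its own index, so clipping changes nothing.

By (1), after $\lambda_c(n)$ rounds we have $W\ge n$. Then $a_W(i)=0$ for all $i\le n$, and a final table tests whether $g_i$ is accepting. The instruction lists depend on $L$ only through their tables, and they use neither count nor sum. Lemma 1 completes the proof. ∎

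## C Nested Language Recognition Proof

### C.1 Reduction to Postfix Evaluation

Fix a finite set $A$. A *label* is a function $A^r\to A$ with $r\in\{0,1,2\}$. A sequence of labels is evaluated on a stack: each label pops its $r$ arguments and pushes its result. If the stack never underflows, the sequence is the postorder listing of a forest. Write $\mathrm{val}(i)$ for the value of the subtree rooted at position $i$.

Take a deterministic visibly pushdown automaton with states $Q$, and put
$$A=(\Sigma_{\rm call}\cup\{\bot\})\times Q^Q.$$
A stack entry records a pending call, or $\bot$ at the bottom, together with the state map of the well-matched factor read since then. Start with the entry $(\bot,\mathrm{id})$ and assign labels as follows.

- A call $a$ is the constant $(a,\mathrm{id})$.
- An internal letter with transition map $\delta_a$ is the unary map $(b,f)\mapsto(b,\delta_a\circ f)$.
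- A return $a$ is the binary map $((b,f),(b',g))\mapsto(b,f')$. If call $b'$ takes state $f(q)$ to $q'$ and pushes $\gamma$, then $f'(q)$ is the state reached from $g(q')$ by reading $a$ and popping $\gamma$. The case $b'=\bot$ is defined arbitrarily.

Two counts give the numbers of calls and returns in each prefix. From the first position where returns outnumber calls, all positions reject and take no further part.

The initial entry can be consumed only by the first position $i\geq1$ with equally many calls and returns. Another count identifies that position, and we substitute the entry into its label. The participating positions now form a forest. A balanced prefix ending at $i$ is accepted exactly when the map in $\mathrm{val}(i)$ sends the initial state to an accepting state.

If the input is already a postfix expression, we instead discard all positions from the first one where leaves fail to outnumber binary labels. In both cases, it remains to compute every $\mathrm{val}(i)$.

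### C.2 The Lookup Table

Number all labels $1,\dots,B-1$. Take $c=6(\lceil\log B\rceil+1)$ and a sufficiently large $C$, and use the rounds of B.2.

For an integer $v$, define $\mathrm{red}(v)$ by rewriting the end of its base-$B$ expansion:

- A constant followed by a unary label becomes the resulting constant.
- Two constants followed by a binary label become the resulting constant.
- Two unary labels become their composition, in order of application.

If no rule applies, $\mathrm{red}(v)=v$. Thus $\mathrm{red}(v)\le v$, and computing it takes a constant number of instructions.

At the start of each round, position $x$ performs
$$T_x\leftarrow\mathrm{red}\big(B\,T_{\lfloor x/B\rfloor}+(x\bmod B)\big).$$
Inductively $T_x\le x$, so nothing is clipped. In round $t$, every $x<B^t$ holds the left-to-right reduction of its digit string. If that string is a single expression, $T_x$ is its value. If it is a run of unary labels, $T_x$ is their composition.

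### C.3 Contracting the Forest

Some positions are *active* and carry labels. Let the *rank* $\rho_i$ be the number of active positions up to $i$. We maintain three properties.

1. The active labels list a forest in postorder, and each active $i$ evaluates to its original $\mathrm{val}(i)$.
2. For every $i$, we have $\rho_i\le i/W$.
3. Each participating position holds a pointer $p_i\le i$ and a unary label $f_i$. Either $p_i$ is active and $\mathrm{val}(i)=f_i(\mathrm{val}(p_i))$, or $p_i=0$ and $f_i$ is constantly $\mathrm{val}(i)$.

Initially all participating positions are active, with $p_i=i$ and $f_i=\mathrm{id}$.

**Navigation.** A count gives the ranks, and a find gives the position of any earlier rank. Two counts give the stack height, which is the number of leaves minus the number of binary nodes so far.

The subtree of an active $i$ starts at the last leaf $j\le i$ with the same height as $i$, because later leaves of that subtree have greater height. Its size is $\rho_i-\rho_j+1$. The right or only child of $i$ has rank $\rho_i-1$. A left child immediately precedes the right child's subtree. All this takes a constant number of instructions.

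To multiply the scale by $k$, put $K=3k$ and perform two operations.

**Rake.** Each node whose subtree has at most $K$ nodes evaluates that subtree and becomes inactive. It publishes the pointer $0$ and the constant map to its value. Every remaining node substitutes the values of its deleted children into its label.

**Compress.** Recompute the navigation data. Each maximal run of unary nodes directly follows a non-unary node, so a find gives every unary node its index $a\ge1$ in its run. Put $\ell=((a-1)\bmod K)+1$. The node composes the last $\ell$ labels, ending with its own, into a map $f$.

- If $\ell=K$, it stays active with label $f$.
- Otherwise it becomes inactive. It publishes $f$ and the position $\ell$ ranks earlier, which stays active.

Each binary node composes its arguments with the maps published by its deleted children.

After each operation, a position whose pointer was just deleted reads the published pair $(p,f)$ and sets $(p_i,f_i)\leftarrow(p,f_i\circ f)$. These operations preserve postorder and the values of surviving nodes, so properties 1 and 3 hold.

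For property 2, fix a prefix that had $\rho$ active nodes before the rake. Its new leaves were roots of disjoint subtrees of size greater than $K$, all inside the prefix. So there are at most $\rho/K$ of them. The prefix has no more binary nodes than leaves, since the stack never underflows. Each surviving unary node accounts for $K$ nodes of the prefix, with no overlap. At most $3\rho/K=\rho/k$ nodes remain, as required.

### C.4 Evaluating Short Windows

Both operations need to evaluate a window of $\ell\le K$ consecutive active labels ending at the current node. We show that this takes a constant number of instructions.

In a small step, $K=6$. Six bottom-up passes evaluate the small subtrees, and six reads with table operations compose a run.

In a large step, our choice of $c$ gives
$$K<t\qquad\text{and}\qquad 4B^{2K}\le2^{2K(\lceil\log B\rceil+1)}\le2^t\le W.$$
By property 2, every active position is at least $W$. It therefore knows $K$ and $W$, and can compute all powers up to $B^K$.

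Cut the active sequence into groups of $K$ consecutive ranks. A node of rank $\rho$ has offset $o=(\rho-1)\bmod K$ and contributes its label times $B^{K-1-o}$. Inactive positions contribute $0$.

Each active node applies sum from the first position of its group through itself, with the stored scale as register $y$. The promise holds: every position in this range is at least $W$ and stores $W$, and the total is less than $B^K$.

Dividing the total by $B^{K-1-o}$ gives the integer $X_\rho$ spelled by the group up to rank $\rho$. With $X_0=0$, the last $\ell$ labels spell
$$x=\big(X_{\rho-o-1}\,B^{o+1}+X_\rho\big)\bmod B^\ell.$$
All intermediate values are below $B^{2K}\le W$. Also $x<B^t$, and position $x$ precedes the current node. Reading $T_x$ therefore gives the required value or composition.

By (1), after $\lambda_c(n+1)$ rounds we have $W>n$. Property 2 leaves no active node, and property 3 gives every $\mathrm{val}(i)$. The instruction lists depend on the language only through their tables, so Lemma 1 proves Theorem 2. ∎

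## D Depth Lower Bound Proof

A $\pi$-random restriction leaves each variable free with probability $\pi$ and otherwise assigns it a uniform bit, independently. We use two facts.

**Switching lemma** (Håstad, 1986; see O'Donnell, 2014, §4.4). After a $\pi$-random restriction, a CNF or DNF of width $v$ has decision-tree depth at least $s$ with probability at most $(5\pi v)^s$.

**Shrinking a decision tree.** A decision tree of depth $v$, with arbitrary outputs, retains depth at least $s$ with probability at most $(2\pi v)^s$. To see this standard fact, assume that no path repeats a variable. If the restricted tree has a path with $s$ queries, a random setting of the free variables follows those queries with probability $2^{-s}$. On the other hand, the path of any fixed input contains at least $s$ free variables with probability at most $(\pi v)^s$.

*Proof of Theorem 3.* Let the transformer have $D$ layers and $N\le n^{O(1)}$ tokens. Put $s=\lceil c_0f\log N\rceil$ for a large absolute constant $c_0$. Put $v=3fs^2$ and $\pi=1/(10v)$.

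We maintain a restriction under which each token's current state is computed by a decision tree of depth at most $s$. This holds initially, since each embedding depends on at most one bit. We pass through a layer using three further restrictions.

1. Fix a selective head, a position $i$, and a nonempty set $S$ of at most $f$ positions visible from $i$. Choose $j_0\in S$. The event that $S$ is exactly the set of maximizers is a conjunction of comparisons with the score of $j_0$. Each comparison depends on three states, so the event is a CNF of width $3s$. The first restriction gives all these events decision trees of depth at most $s$.

2. Encode the set of maximizers with $\lceil f\log(N+1)\rceil\le s$ bits. Each bit is a disjunction of the preceding events, hence a DNF of width $s$. The second restriction gives every such bit a decision tree of depth at most $s$.

3. To determine a token's new state, query its old state, the encoded set for each selective head, and the states in those sets. Oblivious heads need no queries. This is a decision tree of depth at most $s+f(s^2+fs)\le v$. The third restriction reduces its depth to at most $s$.

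Each stage concerns at most $2^s/8$ functions, and each fails with probability at most $2^{-s}$. By Chebyshev's inequality, a restriction keeps at least a $\pi/2$ fraction of the free variables with probability at least $\frac12$, provided the expected number kept is at least $8$. Under that condition, some restriction meets both requirements.

Suppose $n(\pi/2)^{3D}>s$. Then all $3D$ stages can be carried out. The output becomes a decision tree of depth at most $s$ that computes parity, or its negation, on more than $s$ variables. This is impossible. Hence $s\,(20v)^{3D}\ge n$, and
$$D=\Omega\Big(\frac{\log n}{\log(f\log n)}\Big).\qquad∎$$
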